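# Combining Bootstrap Trees of Fixed Depth: Regression Weights, the Midrange and Normal Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what happens when $B$ bootstrap regression trees are combined by a simplex-constrained regression on a validation sample. We assume fixed depth, a bounded outcome, and a smooth distribution with a unique nondegenerate population tree, and we let $B\to\infty$ with $\log B=o(n^{2/5})$. The target is a weighted average of the population tree that depends on the split points to first order. With one split, the regression reproduces the midrange of the $B$ estimates. It is asymptotically normal at rate $n^{1/3}(\log B)^{1/6}$, faster than the cube root rate of a single tree, and the range of the estimates divided by $6\sqrt{\log B}$ is a valid standard error. With more splits the effect can be reversed. If the leaf values are distinct and the greedy tree is not a stationary point of the prediction risk, the error has exact order $(\log B/n)^{1/3}$ for all weight functions outside a hyperplane. The midrange itself remains normal at the faster rate at every fixed depth. Under analogous conditions it also gives normal inference for the maximum score estimator with one free coefficient, using only the ordinary bootstrap.

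# 1 Introduction

Applied researchers often fit many predictive models and combine them. Bajari, Nekipelov, Ryan and Yang (2015) do this for demand estimation. They regress the outcome on the model predictions in a validation sample, with nonnegative weights that sum to one, and average the combined prediction to measure promotional lift. They observe that the split point of a regression tree has cube root asymptotics, which rules out the usual bootstrap. They argue that combination and averaging restore a normal limit at the parametric rate, and they suggest that the choice of the number of trees may accelerate convergence.

Averaging over covariates is not enough for this. Banerjee and McKeague (2007) show that the leaf values of a one-split tree inherit the cube root error of the split point. Unless a first-order cancellation occurs, so does a weighted average of its predictions. Any improvement must therefore come from the combination.

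In Bajari et al. the bootstrap trees are averaged with equal weights before they enter the regression. We ask what happens when the regression is applied to the trees themselves. Does it change the rate of convergence, and does it produce a normal limit? One might expect it to do nothing, because the trees are exchangeable and all converge to the same population tree.

We answer the question for trees of fixed depth, under the smoothness and uniqueness conditions of Assumption 1. The number of trees $B$ may grow arbitrarily slowly, or at any speed with $\log B=o(n^{2/5})$. The target $\alpha_0$ is a weighted average of the *population tree*, not of the regression function, and we exclude the first-order cancellation just mentioned. Let $\widehat\alpha_{\max}$ and $\widehat\alpha_{\min}$ be the largest and smallest of the $B$ single-tree estimates.

For trees with one split, both answers are yes. The combined estimate $\widehat\alpha_{\rm reg}$ converges at rate $n^{1/3}(\log B)^{1/6}$, and

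$$6\sqrt{\log B}\;\frac{\widehat\alpha_{\rm reg}-\alpha_0}{\widehat\alpha_{\max}-\widehat\alpha_{\min}}\xrightarrow{d}N(0,1).$$

The inconsistent bootstrap thus yields asymptotically exact confidence intervals of length $o_p(n^{-1/3})$. No density, derivative or variance has to be estimated.

The explanation has two parts. At a least squares split, the conditional mean lies halfway between the two leaf values. The regression tries to predict this halfway value on as wide a window as it can, so it divides its weight equally between the two ends of the range of split points. To reach one of those ends, a bootstrap sample must flatten the split criterion over the whole interval between that end and the population split. The distance reached depends on the training data through a linear average over the interval, and this average is asymptotically normal.

For deeper trees, the regression can also lower the prediction error by favoring trees whose early splits err in a useful direction. When such a direction exists and the leaf values are distinct, the estimate drifts by an amount of order $(\log B/n)^{1/3}$ for all weight functions outside a hyperplane. Adding trees then makes the estimate worse. The midrange $(\widehat\alpha_{\max}+\widehat\alpha_{\min})/2$ has no such drift, and it is normal at rate $n^{1/3}(\log B)^{1/6}$ at every fixed depth.

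Section 2 defines the estimators. Section 3 reviews earlier work and proves the three main theorems. Section 4 gives examples, an application to maximum score estimation, and a bound on attainable rates. Section 5 concludes.

# 2 Model

We observe $n$ independent draws of $(X,Y)$ from $P$, where $X\in[0,1]^d$ has density $p$ and $f(x)=E[Y|X=x]$. Their empirical measure is $P_n$. We write $Qg=\int g\,dQ$ and $\mathbf y=(1,Y)$.

## 2.1 Regression Trees

Given a measure $Q$ and a rectangle $R$, the least squares split chooses a coordinate $j$ and a threshold $x\in[0,1]$ to maximize

$$\Psi(\mu,\nu)=\frac{\mu_2^2}{\mu_1}+\frac{(\nu_2-\mu_2)^2}{\nu_1-\mu_1},\qquad \mu=Q[\mathbf y1_R1\{X_j\le x\}],\quad \nu=Q[\mathbf y1_R],$$

with $0/0=0$. Any maximizer may be used. We split recursively to a fixed depth $k$ and predict the $Q$-mean of $Y$ in each leaf. The $K=2^k-1$ splits are numbered so that ancestors come first.

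The choice $Q=P$ gives the population tree $T_0$. Its node $v$ has cell $R_v$, coordinate $j_v$, threshold $\tau_v$, and left and right means $a_v^-$ and $a_v^+$. For small $t\in\mathbb R^K$, let $T(t)$ be the tree with the same coordinates, thresholds $\tau+t$, and population means in its leaves. Let $R_v(t)$ be its cell at node $v$, and let $G_v(t)$ be the population criterion of its split there. Define

$$\kappa_v=-\partial_v^2G_v(0),\qquad A_{vu}=\partial_u\partial_vG_v(0)/\kappa_v\ \ (u<v),\qquad A_{vu}=0\ \ (u\ge v).$$

The matrix $A$ describes how a split responds to errors in its ancestors.

For a given weight function $w$, put

$$\alpha(t)=P[wT(t)],\qquad \mathcal R(t)=P(Y-T(t))^2 .$$

The target is $\alpha_0=\alpha(0)$. The gradients at zero are denoted $\dot\alpha$ and $\dot{\mathcal R}$. When $k=1$ we have $\dot{\mathcal R}=0$. This can fail when $k\ge2$, because a greedy split ignores its descendants.

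## 2.2 Combined Models

Let $P_1^*,\dots,P_B^*$ be the empirical measures of independent bootstrap samples of size $n$, and let $T_b$ be the tree grown on $P_b^*$. For $\pi$ in the simplex, write $T_\pi=\sum_b\pi_bT_b$. The regression weights $\widehat\pi$ minimize $P'(Y-T_\pi)^2$, where $P'$ is the empirical measure of an independent validation sample of size $n'$. We study

$$\widehat\alpha_b=P_n[wT_b],\qquad \widehat\alpha_{\rm reg}=\sum_b\widehat\pi_b\widehat\alpha_b,\qquad \widehat\alpha_{\rm mid}=\tfrac12(\widehat\alpha_{\max}+\widehat\alpha_{\min}).$$

# 3 Model Combination and Rates of Convergence

Combining predictions with estimated weights goes back to Bates and Granger (1969). Breiman (1996a, 1996b) introduced bagging and studied stacking with nonnegative weights, and Friedman and Popescu (2003) reweighted the trees of an ensemble by regression. Chen, Klusowski and Tan (2023) analyze the prediction risk of stacking nested least squares models.

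Cube root asymptotics were developed by Kim and Pollard (1990) and applied to split points by Bühlmann and Yu (2002) and Banerjee and McKeague (2007). The ordinary bootstrap is inconsistent in such problems (Abrevaya and Huang, 2005; Sen, Banerjee and Woodroofe, 2010). Subsampling (Delgado, Rodríguez-Poo and Wolf, 2001) and reshaping the criterion (Cattaneo, Jansson and Nagasawa, 2020) give valid intervals, whose length remains of order $n^{-1/3}$.

Faster rates and normal limits have been obtained by smoothing the criterion (Horowitz, 1992), by integrating a quasi-posterior (Jun, Pinkse and Wan, 2015), and by averaging over disjoint subsamples (Banerjee, Durot and Sen, 2019; Shi, Lu and Song, 2018). The last approach is closest to ours. For the inverse of a monotone regression, Banerjee, Durot and Sen reach the rate $n^{3/8}$. Liu et al. (2026) obtain the parametric rate in the maximum score model under further conditions. To our knowledge, the results below are the first to improve on the rate of a standard cube root estimator by combining its unmodified, full-size bootstrap replicates. As $B$ varies, they cover every exponent strictly between $1/3$ and $2/5$.

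Our proof borrows the idea that a large sample of Gaussian paths fills out a ball of the Cameron–Martin space (Strassen, 1964; Goodman, 1988). It also uses exponential tilting, the standard tool for large deviations; see Trashorras and Wintenberger (2014) for large deviations of the bootstrap. We need the term that follows the leading exponent, since this is where the training sample enters.

**ASSUMPTION 1** *Suppose that*

*(i) $Y$ is bounded, $p$ is positive, $p$, $f$ and $w$ are twice continuously differentiable on $[0,1]^d$, and $\operatorname{Var}(Y|X=x)$ is positive and Lipschitz;*

*(ii) at each node $v$ of $T_0$, the optimal pair $(j_v,\tau_v)$ is unique and $\kappa_v>0$;*

*(iii) $B\to\infty$, $\log B=o(n^{2/5})$ and $n=O(n')$.*

By (ii), each threshold is interior to its cell and $a_v^-\ne a_v^+$. By (i), the functions $G_v$, $\alpha$ and $\mathcal R$ are $C^3$ near zero. Set

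$$L=\log B,\qquad h=(L/n)^{1/3},\qquad \rho=h/\sqrt L=n^{-1/3}L^{-1/6}.$$

We will repeatedly use

$$nh^3=L,\qquad \sqrt{h/n}=h\rho,\qquad h^2/\rho=h\sqrt L\to0,\qquad n^{-1/2}=o(\rho).$$

Constants $C$ and $c$ do not depend on $n$ or $b$. "With high probability" means with probability tending to one.

We use one concentration inequality. Let $\mathcal F$ be a VC subgraph class of bounded index with a bounded envelope $\bar F$, and let $Q_n$ be the empirical measure of $n$ draws from any law $Q$. Theorem 2.14.1 of van der Vaart and Wellner (1996) gives $E\|Q_n-Q\|_{\mathcal F}\le C\sqrt{Q\bar F^2/n}$. Combined with Bousquet's (2002) inequality, it gives

$$\log E\exp\big(\lambda n\|Q_n-Q\|_{\mathcal F}\big)\le C\Big(\lambda\sqrt{nQ\bar F^2}+\lambda^2nQ\bar F^2\Big),\qquad 0\le\lambda\le1. \tag{1}$$

Apply (1) with $Q=P$ and with $Q=P_n$, bounding $P_n\bar F^2$ by Bernstein's inequality. For each $b$ and $\ell\ge1$, with probability at least $1-3e^{-\ell}$,

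$$\|P_n-P\|_{\mathcal F}+\|P_b^*-P_n\|_{\mathcal F}\le C\Big(\sqrt{\ell P\bar F^2/n}+\ell/n\Big). \tag{2}$$

With $\ell=2L$, this holds for all $b$ at once with high probability. Each class below is built from boundedly many rectangles and coefficients, so its VC index is bounded.

## Local form of the split criterion

Let $U_v=X_{j_v}-\tau_v$, and define

$$J_v(x)=1\{U_v\le x\}-1\{U_v\le0\},\qquad r_v=(a_v^+-a_v^-)(a_v^++a_v^--2Y)1_{R_v},\qquad m_v(x)=r_vJ_v(hx).$$

The local noise in the training sample and in bootstrap sample $b$ is

$$W_v(x)=\frac{(P_n-P)m_v(x)}{h\rho},\qquad W_{bv}(x)=\frac{(P_b^*-P_n)m_v(x)}{h\rho}.$$

Let $\sigma_v^2>0$ be the derivative of $x\mapsto P[r_v^21\{U_v\le x\}]$ at zero. Let $\mathbb W$ be a vector of independent two-sided Brownian motions with variance parameters $\sigma_v^2$.

For two different nodes, the product $m_v(x)m_u(x')$ is supported on a set of probability $O(h^2)$. Indeed, either their cells are disjoint, or their coordinates differ, or their thresholds differ. Together with (2), this shows that, uniformly on each interval $[-M,M]$,

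$$h^{-1}P_n[m_v(x)m_u(x')]=\operatorname{Cov}(\mathbb W_v(x),\mathbb W_u(x'))+O_p(h). \tag{3}$$

The same holds with $P$ in place of $P_n$.

The functions $h^{-1/2}m_v(x)$ form a VC class whose envelope has a bounded second moment and is uniformly $o(\sqrt n)$. For such classes, uniform convergence of the covariances to those of $\mathbb W$ implies weak convergence of the empirical process to $\mathbb W$, even if the sampling law changes with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.1). In particular, $W$ converges weakly to $\mathbb W$ in the supremum norm on $[-M,M]$.

**LEMMA 1** *There is a constant $M_0$ such that, with high probability, every $T_b$ uses the coordinates $j_v$ and has thresholds $\tau+hs_b$ with $|s_b|\le M_0$.*

*For each fixed $M\ge M_0$ there is a VC class $\mathcal H$ with envelope $H=C(h+1_{\mathcal N})$, where $P(\mathcal N)=O(h^2)$, for which the following holds. Put*

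$$\eta_b=\frac{\|P_b^*-P\|_{\mathcal H}}{h\rho},\qquad S_{bv}(x)=-\tfrac12\sqrt L\,\kappa_v\big(x-(As_b)_v\big)^2+W_v(x)+W_{bv}(x).$$

*With high probability, uniformly in $b$, $v$ and $|x|\le M$,*

$$S_{bv}(s_{bv})\ge S_{bv}(x)-\eta_b-o(1). \tag{4}$$

*The leaf values of $T_b$ and $T(hs_b)$ differ by at most $\min(\rho\eta_b,Ch^{3/2})$, and*

$$|\widehat\alpha_b-\alpha_0-h\,\dot\alpha\cdot s_b|\le\rho\,(\eta_b+o_p(1)). \tag{5}$$

*Proof:* Let $e_b=\sup_R|(P_b^*-P)\mathbf y1_R|$, where $R$ ranges over rectangles. By (2), $\max_be_b\le Ch^{3/2}$ with high probability. Since $Y$ is bounded, $\Psi$ is Lipschitz on the set of its possible arguments. Hence the bootstrap criteria converge uniformly to the population criterion, which is continuous in the cell and the threshold. Uniqueness and induction on $v$ show that all trees use the coordinates $j_v$ with high probability. Their thresholds are $\tau+t_b$, with $\max_b|t_b|=o_p(1)$.

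Fix $b$ and $v$. Let $D_Q(x)$ be the criterion under $Q$ in the cell $R_v(t_b)$ at threshold $\tau_v+x$, minus its value at $\tau_v$. Then

$$D_Q(x)=\Gamma_Q\cdot Q[\mathbf y1_{R_v(t_b)}J_v(x)],$$

where $\Gamma_Q$ is the average of $\nabla_\mu\Psi$ along the segment between the two arguments. For small $x$, we have $\Gamma_{P_b^*}=\Gamma_P+O(e_b)$ and $\Gamma_P=\Gamma_v+O(|x|+|t_b|)$. Here $\Gamma_v$ is the gradient at the population split, and it satisfies $\Gamma_v\cdot\mathbf y1_{R_v}=r_v$. Therefore

$$D_{P_b^*}(x)=D_P(x)+\Gamma_{P_b^*}\cdot(P_b^*-P)[\mathbf y1_{R_v(t_b)}J_v(x)]+O(e_b|x|). \tag{6}$$

For $i=0,1,\dots$, apply (2) to the functions $\mathbf y1_RJ_v(x)$ with $|x|\le2^ih$, taking $\ell=2^{i+1}L$. The failure probabilities, summed over $i$ and $b$, tend to zero. So the middle term of (6) is at most $Ch(|x|+h)$ in absolute value. Also,

$$D_P(x)\le-\kappa_vx^2/4+C|x|\max_{u<v}|t_{bu}|.$$

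Since $D_{P_b^*}(t_{bv})\ge0$, we get $|t_{bv}|\le C(h+\max_{u<v}|t_{bu}|)$. Induction gives $M_0$.

Now evaluate (6) at $hx$, with $|x|\le M$. Taylor's theorem gives

$$D_P(hx)=h^2\kappa_v\big(-x^2/2+x(As_b)_v\big)+O(h^3).$$

Replacing $\Gamma_{P_b^*}$ by $\Gamma_v$ costs $O(h^3)$. Replacing $R_v(t_b)$ by $R_v$ changes the integrand only on the set $\mathcal N$ where $|U_u|\le Mh$ and $|U_v|\le Mh$ for some node $v$ and one of its ancestors $u$. This set has probability $O(h^2)$.

Let $\mathcal H$ consist of the components of $Ch\,\mathbf y1_R$ and $C\mathbf y1_R1_{\mathcal N}$, for all rectangles $R$. For large $C$, the cost of the second replacement and the last term of (6) together are at most $\frac12\|P_b^*-P\|_{\mathcal H}$. Dividing by $h\rho$ and using the optimality of $t_{bv}$ gives (4).

The leaf values differ by $O(e_b)$, which is at most $\rho\eta_b$ if the constant in $\mathcal H$ is large. Finally, $(P_n-P)[wT_b]=O_p(n^{-1/2})$ uniformly in $b$, and $\alpha(hs_b)=\alpha_0+h\,\dot\alpha\cdot s_b+O(h^2)$. This gives (5). *Q.E.D.*

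## Tilting the bootstrap

Let $\mathcal G$ be the space of vectors $g=(g_1,\dots,g_K)$ of absolutely continuous functions with $g_v(0)=0$, whose derivatives have bounded variation and vanish outside $[-M,M]$. For a bounded path $V$, define

$$\langle g,V\rangle=-\sum_v\sigma_v^{-2}\int V_v\,dg_v' .$$

For $V\in\mathcal G$ this is the inner product $\sum_v\sigma_v^{-2}\int g_v'V_v'$, whose norm we write as $\|g\|$. The variable $\langle g,\mathbb W\rangle$ has variance $\|g\|^2$, and its covariance with $\mathbb W_v(x)$ is $g_v(x)$.

Given $g$, define the function $\theta=h\langle g,m\rangle$ of one observation, and the law $d\widetilde P=e^\theta dP_n/P_ne^\theta$. Conditionally on the training sample, $\Pr^*$ refers to drawing bootstrap sample $b$ from $P_n$. The symbols $\widetilde\Pr$ and $\widetilde E$ refer to drawing it from $\widetilde P$.

**LEMMA 2** *Let $g$ range over a subset of $\mathcal G$ on which the total variation of $g'$ is bounded. The $o_p$ terms below depend only on the training sample, and in (a) and (b) they are uniform in $g$.*

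*(a) $d\widetilde\Pr/d\Pr^*=\exp\big(\sqrt L\langle g,W_b\rangle-\frac L2\|g\|^2+o_p(\sqrt L)\big)$.*

*(b) For each fixed $\Lambda>0$, $\log\widetilde E\exp(\Lambda\sqrt L\,\eta_b)=o_p(\sqrt L)$.*

*(c) For each $\epsilon>0$ there is $c_\epsilon>0$ such that, along any nonrandom sequence of such $g$,*

$$\widetilde\Pr\big(\|W_b-\sqrt Lg\|_\infty<\epsilon,\ \eta_b<\epsilon\big)\ge c_\epsilon-o_p(1).$$

*Proof:* We have $|\theta|\le Ch$, and $\theta$ vanishes outside a set of $P_n$-measure $O_p(h)$ that does not depend on $g$. Hence $d\widetilde P/dP_n=1+\theta+O_p(h^2)$ uniformly. Integrating (3) against $dg'$ gives

$$P_n\theta^2=h^3\|g\|^2+O_p(h^4),\qquad P_n[\theta m_v(x)]=h^2g_v(x)+O_p(h^3).$$

The log likelihood ratio is $n(P_b^*-P_n)\theta-n(\log P_ne^\theta-P_n\theta)$. The first term equals $\sqrt L\langle g,W_b\rangle$. The subtracted term equals $\frac n2P_n\theta^2+O_p(nh^4)$. Since $nh^4=Lh=o(\sqrt L)$, this proves (a).

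For (b), note that

$$\sqrt L\,\eta_b\le nh\big(\|P_b^*-\widetilde P\|_{\mathcal H}+\|\widetilde P-P_n\|_{\mathcal H}+\|P_n-P\|_{\mathcal H}\big).$$

The second norm is at most $P_n[H(|\theta|+O_p(h^2))]=O_p(h^3)$, and the third is $O_p(h/\sqrt n)$. For the first, apply (1) with $\lambda=\Lambda h$ and $\widetilde PH^2=O_p(h^2)$. The total is $O_p(Lh+\sqrt{Lh})=o_p(\sqrt L)$.

For (c), the mean of $W_b$ under $\widetilde\Pr$ is $\sqrt Lg+O_p(h\sqrt L)$. Its covariances converge uniformly in probability to those of $\mathbb W$. Apply the limit theorem quoted after (3), along subsequences on which these errors vanish almost surely. The first event then has probability at least $c_\epsilon-o_p(1)$, where $c_\epsilon=\Pr(\|\mathbb W\|_\infty<\epsilon)>0$. By (b) and Jensen's inequality, $\widetilde E\eta_b=o_p(1)$, which handles the second event. *Q.E.D.*

## The set of bootstrap split points

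Define

$$I(s)=\sum_v\frac{\kappa_v^2}{6\sigma_v^2}\,|s_v-(As)_v|^3,\qquad \mathcal C=\{s:I(s)\le1\}.$$

Since $A$ is strictly lower triangular, $I^{1/3}$ is a norm, and its unit ball $\mathcal C$ is smooth and strictly convex. Enlarge $M_0$ so that $2\mathcal C\subset\{|s|\le M_0\}$. Then fix $M$ to exceed $|s_v|+1$ and $|(As)_v|+1$ for all $v$ and all $|s|\le M_0$.

Let $\mathcal I_v(s)$ be the interval between $(As)_v$ and $s_v$. Define $\phi_s\in\mathcal G$ by

$$\phi_{s,v}'(x)=\kappa_v\big(x-(As)_v\big)\,1\{x\in\mathcal I_v(s)\}.$$

This path flattens the criterion: the function $\phi_{s,v}(x)-\frac12\kappa_v(x-(As)_v)^2$ is constant on $\mathcal I_v(s)$ and smaller elsewhere. Direct calculation gives

$$\|\phi_s\|^2=2I(s),\qquad \langle\phi_s,V\rangle=\sum_v\frac{\kappa_v}{\sigma_v^2}\int_{\mathcal I_v(s)}\big(V_v(s_v)-V_v(x)\big)\,dx. \tag{7}$$

In particular, $s\mapsto\langle\phi_s,W\rangle$ is bounded in probability and asymptotically equicontinuous on $\{|s|\le M_0\}$.

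The next two lemmas show that the points $s_b$ fill $\mathcal C$. They also identify the displacement of its boundary caused by the training sample.

**LEMMA 3** *For each fixed $\Lambda>0$, uniformly in $b$,*

$$\sqrt L\,\big(I(s_b)-1\big)+\Lambda\eta_b\le\langle\phi_{s_b},W\rangle+o_p(1). \tag{8}$$

*Proof:* Fix $\Lambda'>0$ and $\epsilon>0$. Apply Lemma 2(a) and (b) with $g=\phi_s$, followed by Markov's inequality. Uniformly in $|s|\le M_0$,

$$\Pr{}^*\Big(\langle\phi_s,W_b\rangle+\Lambda'\eta_b>\sqrt L\,(1+I(s))+\epsilon\Big)\le B^{-1}e^{-\epsilon\sqrt L+o_p(\sqrt L)}.$$

The sum of these probabilities over all $b$ and over a grid of mesh $L^{-2}$, which has $O(L^{2K})$ points, tends to zero in probability.

To leave the grid, use (2) with $\ell=2L$. With high probability, $\max_b\|W_b\|_\infty\le C\sqrt L$. Moreover, every $W_b$ oscillates by at most $C(L^{-1/2}+h\sqrt L)=o(1)$ on every interval of length $O(L^{-2})$. In view of (7), it follows that

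$$\langle\phi_s,W_b\rangle+\Lambda'\eta_b\le\sqrt L\,(1+I(s))+o_p(1),$$

uniformly in $b$ and $|s|\le M_0$.

Next, integrate (4) over $x\in\mathcal I_v(s_b)$, multiply by $\kappa_v/\sigma_v^2$, and sum over $v$. By (7),

$$2\sqrt L\,I(s_b)\le\langle\phi_{s_b},W+W_b\rangle+C\eta_b+o(1).$$

Adding the last two displays, with $s=s_b$ and $\Lambda'=\Lambda+C$, gives (8). *Q.E.D.*

**LEMMA 4** *For each fixed $s\in\mathcal C$ there is a random index $b$ such that*

$$s_b=\Big(1+\frac{\langle\phi_s,W\rangle}{3\sqrt L}\Big)s+o_p(L^{-1/2}),\qquad \eta_b=o_p(1).$$

*Proof:* Fix $\epsilon>0$. By weak convergence of $W$, there is a finite list of piecewise linear $\varphi\in\mathcal G$ with the following property. For large $n$, with probability at least $1-\epsilon$, one of them satisfies $\|W-\varphi\|_\infty\le\epsilon$.

Fix a member $\varphi$ of the list. For constants $C_1$ and $C_2>1$ that will not depend on $\epsilon$ or $\varphi$, put

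$$s^n=\Big(1+\frac{\langle\phi_s,\varphi\rangle-C_1\epsilon}{3\sqrt L}\Big)s,\qquad \beta_v=C_2^v\epsilon,\qquad \chi_v(x)=\big(\beta_vL^{-1/2}-|x-s_v^n|\big)_+ ,$$

and let

$$g=\phi_{s^n}+\chi-\chi(0)-L^{-1/2}\varphi .$$

This path flattens the criterion, adds a small peak at $s^n$, and cancels the training noise. It is nonrandom, and the total variation of $g'$ is bounded in $n$. Expanding the square gives

$$\tfrac12\|g\|^2\le I(s^n)+L^{-1/2}\big(-\langle\phi_s,\varphi\rangle+C\beta_K+o(1)\big),$$

where $C$ does not depend on $\epsilon$, $\varphi$, $C_1$ or $C_2$. If $I(s)=1$, then $I(s^n)=1+L^{-1/2}(\langle\phi_s,\varphi\rangle-C_1\epsilon+o(1))$. So, given $C_2$, we can choose $C_1$ such that

$$\tfrac12\|g\|^2\le1-2\epsilon L^{-1/2}\quad\text{for large }n.$$

If $I(s)<1$, this inequality holds automatically.

Choose a fixed $\epsilon'\le\epsilon$ so small that $\|W_b-\sqrt Lg\|_\infty<\epsilon'$ implies $\langle g,W_b\rangle\le\sqrt L\|g\|^2+\epsilon$. Let $E_b$ be the event in Lemma 2(c) with tolerance $\epsilon'$. Parts (a) and (c) give

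$$\Pr{}^*(E_b)\ge\exp\big(-\tfrac L2\|g\|^2-\epsilon\sqrt L+o_p(\sqrt L)\big)\ge B^{-1}e^{\epsilon\sqrt L+o_p(\sqrt L)}.$$

The events $E_b$ are conditionally independent, so with high probability one of them occurs. This holds for all $\varphi$ in the finite list at once.

Suppose that $\|W-\varphi\|_\infty\le\epsilon$ and that the corresponding $E_b$ occurs. Up to an additive constant and an error of at most $2\epsilon$,

$$S_{bv}(x)=\sqrt L\Big(-\tfrac12\kappa_v\big(x-(As_b)_v\big)^2+\phi_{s^n,v}(x)+\chi_v(x)\Big).$$

We show by induction that $|s_{bv}-s_v^n|\le\beta_vL^{-1/2}$. Assume this for all $u<v$. Replacing $(As_b)_v$ by $(As^n)_v$ then changes differences of $S_{bv}$ by at most $C\beta_{v-1}$. If $s_{bv}$ were outside the support of $\chi_v$, the flattening property would give

$$S_{bv}(s_v^n)-S_{bv}(s_{bv})\ge\beta_v-C\beta_{v-1}-4\epsilon .$$

By (4), the left side is at most $2\epsilon$. This is a contradiction once $C_2>C+6$.

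Finally, $|\langle\phi_s,W-\varphi\rangle|\le C\epsilon$. Hence the minimum over $b$ of

$$\sqrt L\,\Big|s_b-\Big(1+\frac{\langle\phi_s,W\rangle}{3\sqrt L}\Big)s\Big|+\eta_b$$

is at most $C\epsilon$ with probability at least $1-\epsilon-o(1)$. Since $\epsilon$ is arbitrary, the minimizing index has the required properties. *Q.E.D.*

## The midrange

Suppose that $\dot\alpha\ne0$. Let $s^*$ be the unique maximizer of $\dot\alpha\cdot s$ on $\mathcal C$, and put

$$\gamma=\dot\alpha\cdot s^*>0,\qquad \zeta_b=(\widehat\alpha_b-\alpha_0-h\gamma)/\rho .$$

Lemma 4 and (5) give

$$\max_b\zeta_b\ge\tfrac\gamma3\langle\phi_{s^*},W\rangle+o_p(1).$$

In the other direction, $\dot\alpha\cdot s\le\gamma I(s)^{1/3}\le\gamma+\frac\gamma3(I(s)-1)$ for every $s$. So (5) and Lemma 3, with $\Lambda=6/\gamma$, give

$$\zeta_b\le\tfrac\gamma3\langle\phi_{s_b},W\rangle-\eta_b+o_p(1)\quad\text{uniformly in }b.$$

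At the maximizing index, these two bounds imply $\zeta_b=O_p(1)$ and $\eta_b=O_p(1)$. By (5), $\dot\alpha\cdot s_b\to\gamma$ in probability. Since also $I(s_b)\le1+o_p(1)$, we have $s_b\to s^*$ in probability, and equicontinuity makes the two bounds agree. The minimum is treated in the same way. Thus

$$\begin{aligned}\widehat\alpha_{\max}&=\alpha_0+h\gamma+\tfrac{\rho\gamma}3\langle\phi_{s^*},W\rangle+o_p(\rho),\\ \widehat\alpha_{\min}&=\alpha_0-h\gamma-\tfrac{\rho\gamma}3\langle\phi_{-s^*},W\rangle+o_p(\rho).\end{aligned} \tag{9}$$

**THEOREM 1** *Suppose that Assumption 1 holds and $\dot\alpha\ne0$. For every fixed depth $k$,*

$$n^{1/3}(\log B)^{1/6}(\widehat\alpha_{\rm mid}-\alpha_0)\xrightarrow{d}N\Big(0,\frac{\gamma^2\omega^2}9\Big),\qquad 6\sqrt{\log B}\,\frac{\widehat\alpha_{\rm mid}-\alpha_0}{\widehat\alpha_{\max}-\widehat\alpha_{\min}}\xrightarrow{d}N(0,\omega^2),$$

*where $\omega^2=1-\frac12\langle\phi_{s^*},\phi_{-s^*}\rangle$ lies in $[1,2]$. If $k=1$, then $\omega=1$.*

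*Proof:* By (9), the range is $2h\gamma(1+o_p(1))$, and

$$(\widehat\alpha_{\rm mid}-\alpha_0)/\rho=\tfrac\gamma6\langle\phi_{s^*}-\phi_{-s^*},W\rangle+o_p(1).$$

Both limits follow from weak convergence of $W$ and $\|\phi_{\pm s^*}\|^2=2$. The derivatives of $\phi_{s^*,v}$ and $\phi_{-s^*,v}$ have opposite signs, so the inner product is at most zero. It is at least $-2$ by the Cauchy–Schwarz inequality. If $k=1$, then $A=0$ and the derivatives are supported on opposite half-lines, so the inner product is zero. *Q.E.D.*

Multiplying $(\widehat\alpha_{\max}-\widehat\alpha_{\min})/(6\sqrt{\log B})$ by $\sqrt2$ therefore gives a conservative standard error at every fixed depth.

## Regression weights with one split

We first bound the validation noise, at any depth. We have $(Y-T_\pi)^2=\sum_{b,c}\pi_b\pi_c(Y-T_b)(Y-T_c)$. Consider the functions $(Y-T)(Y-\widetilde T)-(Y-T_0)^2$, where the thresholds and leaf values of $T$ and $\widetilde T$ are within $Ch$ of those of $T_0$. They form a VC class with $P\bar F^2=O(h)$. By Lemma 1 and (1),

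$$\sup_\pi\big|(P'-P)\big[(Y-T_\pi)^2-(Y-T_0)^2\big]\big|=O_p(h\rho). \tag{10}$$

Now let $k=1$ and drop the node index. Write $t_b=hs_b$, and let $t_-$ and $t_+$ be the smallest and largest $t_b$. Let $\pi^0$ put weight $1/2$ on a tree attaining each of them. Define

$$F(u)=\sum_b\widehat\pi_b1\{t_b<u\},\qquad \delta=\int_{t_-}^{t_+}|F(u)-\tfrac12|\,du .$$

Then $\delta$ is the Wasserstein distance between the distributions of the split point under $\widehat\pi$ and $\pi^0$. In particular, for every Lipschitz function $\psi$,

$$\Big|\sum_b(\widehat\pi_b-\pi_b^0)\psi(t_b)\Big|\le\operatorname{Lip}(\psi)\,\delta. \tag{11}$$

**THEOREM 2** *Suppose that Assumption 1 holds and $k=1$. Then $\delta=o_p(\rho)$. If also $\dot\alpha\ne0$, then $\widehat\alpha_{\rm reg}=\widehat\alpha_{\rm mid}+o_p(\rho)$, and so*

$$n^{1/3}(\log B)^{1/6}(\widehat\alpha_{\rm reg}-\alpha_0)\xrightarrow{d}N\Big(0,\frac{\dot\alpha^2}9\Big(\frac{6\sigma^2}{\kappa^2}\Big)^{2/3}\Big),\qquad 6\sqrt{\log B}\,\frac{\widehat\alpha_{\rm reg}-\alpha_0}{\widehat\alpha_{\max}-\widehat\alpha_{\min}}\xrightarrow{d}N(0,1).$$

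*Proof:* Here $\mathcal C=[-s_0,s_0]$, with $s_0=(6\sigma^2/\kappa^2)^{1/3}$. The derivation of (9) used no property of $\widehat\alpha_b$ other than (5), so it also applies to $t_b$:

$$t_\pm=\pm s_0\big(h+\tfrac\rho3\langle\phi_{\pm s_0},W\rangle\big)+o_p(\rho). \tag{12}$$

Thus $I(t_\pm/h)=1+O_p(L^{-1/2})$. Average (8) with the weights $\widehat\pi$ and with the weights $\pi^0$, and apply (11) to $\psi(t)=I(t/h)$. This gives

$$\Lambda\sum_b(\widehat\pi_b+\pi_b^0)\eta_b\le Z_n+C\delta/\rho+o_p(1), \tag{13}$$

where $Z_n=O_p(1)$ and $C$ do not depend on $\Lambda$.

Let $\Delta=T_{\widehat\pi}-T_{\pi^0}$, which is a function of $U$. On the window $(t_-,t_+]$ it equals $(a^+-a^-)(F-\frac12)+O(h)$. On each side of the window it is constant. By Lemma 1, by (11) applied to the population leaf means, and by (13), each of these two constants is at most $C\delta+O_p(\rho)$ in absolute value. The window has length $O(h)$, so, using the Cauchy–Schwarz inequality for the second bound,

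$$P|\Delta|\le C\delta+O_p(\rho),\qquad P\Delta^2\ge c\,\delta^2/h-Ch^3 .$$

The first-order condition for the population split is $E[Y|U=0]=(a^-+a^+)/2$. Hence $E[Y|U]-T_{\pi^0}=O(h)$ on the window. The mean of $Y-T_{\pi^0}$ over either side of the window is also $O(h)$. Therefore

$$|P[(Y-T_{\pi^0})\Delta]|\le Ch\,P|\Delta| .$$

By the optimality of $\widehat\pi$ and (10),

$$P\Delta^2\le2P[(Y-T_{\pi^0})\Delta]+O_p(h\rho).$$

Combining these bounds gives $\delta^2\le Ch^2\delta+O_p(h^2\rho)$. Since $h^2=o(\rho)$,

$$\delta=O_p(h^2+h\sqrt\rho)=o_p(\rho).$$

Because $\Lambda$ is arbitrary, (13) now yields $\sum_b\widehat\pi_b\eta_b=o_p(1)$. By (5) and (11),

$$\widehat\alpha_{\rm reg}=\alpha_0+\dot\alpha\,(t_-+t_+)/2+o_p(\rho).$$

Comparing (12) with (9) shows that this equals $\widehat\alpha_{\rm mid}+o_p(\rho)$. Theorem 1 applies with $\gamma=|\dot\alpha|s_0$. *Q.E.D.*

## Regression weights with several splits

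Suppose that the leaf values of $T_0$ are distinct. Let $q_v>0$ be the integral, over the face $R_v\cap\{U_v=0\}$, of $p$ times the squared jump of $T_0$ across that face. We use the ensemble identity of Krogh and Vedelsby (1995):

$$P(Y-T_\pi)^2=\sum_b\pi_bP(Y-T_b)^2-\tfrac12\sum_{b,c}\pi_b\pi_cP(T_b-T_c)^2 .$$

By Lemma 1, $P(Y-T_b)^2=\mathcal R(0)+h\,\dot{\mathcal R}\cdot s_b+O(h^2)$. Outside a set of probability $O(h^2)$, two trees differ by the jump plus $O(h)$ between their two positions of a split, and by $O(h)$ elsewhere. Hence

$$P(T_b-T_c)^2=h\sum_vq_v|s_{bv}-s_{cv}|+O(h^2).$$

For a probability measure $\Pi$ with marginal distribution functions $F_v$, define

$$\mathcal J(\Pi)=\dot{\mathcal R}\cdot\int s\,d\Pi-\sum_vq_v\int F_v(1-F_v)\,dx .$$

Let $\Pi_\pi$ put mass $\pi_b$ at $s_b$. We have shown that, with high probability and uniformly in $\pi$,

$$P(Y-T_\pi)^2=\mathcal R(0)+h\,\mathcal J(\Pi_\pi)+O(h^2). \tag{14}$$

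The functional $\mathcal J$ is weakly continuous on the probability measures on $\mathcal C$, so it attains its minimum $\mathcal J^*$ there. A symmetric two-point measure shows that $\mathcal J^*<0$. Since $\mathcal J$ is strictly convex in $(F_1,\dots,F_K)$, all minimizers have the same marginals. We denote their common mean by $\bar s$.

**THEOREM 3** *Suppose that Assumption 1 holds and that the leaf values of $T_0$ are distinct. Then*

$$\Big(\frac n{\log B}\Big)^{1/3}\big(P(Y-T_{\widehat\pi})^2-\mathcal R(0)\big)\xrightarrow{p}\mathcal J^*<0,\qquad \Big(\frac n{\log B}\Big)^{1/3}(\widehat\alpha_{\rm reg}-\alpha_0)\xrightarrow{p}\dot\alpha\cdot\bar s .$$

*If $\dot{\mathcal R}=0$, then $\bar s=0$. If $\dot{\mathcal R}\ne0$, then $\dot\alpha\cdot\bar s$ is a linear functional of $w$ that is strictly positive at $w=f$. It is therefore nonzero for all $w$ outside a hyperplane.*

*Proof:* By Lemma 3, and by Lemma 4 applied to a finite net of $\mathcal C$, the set $\{s_1,\dots,s_B\}$ converges in probability to $\mathcal C$ in Hausdorff distance. Moving all mass by at most $\epsilon$ changes $\mathcal J$ by at most $C\epsilon$. Thus (10) and (14) give $\mathcal J(\Pi_{\widehat\pi})\to\mathcal J^*$ in probability. By compactness, the mean of $\Pi_{\widehat\pi}$ converges to $\bar s$. Lemma 1 gives $\widehat\alpha_b=\alpha_0+h\,\dot\alpha\cdot s_b+o_p(h)$ uniformly in $b$, and both limits follow.

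Let $\Pi$ be a minimizer, and suppose that $\dot{\mathcal R}\cdot\bar s\ge0$. The reflection of $\Pi$ through the origin is then also a minimizer. So the marginals are symmetric and $\bar s=0$. This settles the case $\dot{\mathcal R}=0$. We now show that the supposition forces $\dot{\mathcal R}=0$.

The function $\mathcal V(s)=\sum_vq_v\int|s_v-x|\,dF_v(x)$ is convex and even. Differentiating $\mathcal J$ toward point masses shows that each $s$ in the support of $\Pi$ maximizes $\mathcal V(s)-\dot{\mathcal R}\cdot s$ on $\mathcal C$. Fix such an $s$. The point $-s$ is also a maximizer, because it lies in the support of the reflection. Hence $\dot{\mathcal R}\cdot s=0$, and $s$ maximizes both functions $\mathcal V(s)\pm\dot{\mathcal R}\cdot s$.

If $\xi$ is a subgradient of $\mathcal V$ at $s$, both vectors $\xi\pm\dot{\mathcal R}$ therefore lie in the normal cone of $\mathcal C$ at $s$. If $s$ is interior, this gives $\dot{\mathcal R}=0$. If $s$ is on the boundary, $\dot{\mathcal R}$ is a multiple of $\nabla I(s)$. Since $\nabla I(s)\cdot s=3$ and $\dot{\mathcal R}\cdot s=0$, again $\dot{\mathcal R}=0$.

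Thus $\dot{\mathcal R}\ne0$ implies $\dot{\mathcal R}\cdot\bar s<0$. For $w=f$ we have $\alpha(t)=PY^2-\mathcal R(t)$, so $\dot\alpha\cdot\bar s=-\dot{\mathcal R}\cdot\bar s>0$. Finally, $\dot\alpha$ is linear in $w$, and $\bar s$ does not depend on $w$. *Q.E.D.*

# 4 Examples and Applications

## 4.1 Two Designs

In both designs, $X$ is uniform and $Y$ equals $f(X)$ plus bounded independent noise with mean zero and variance $\varsigma^2>0$.

**One split.** Take $d=k=1$, $f(x)=x$ and $w(x)=3x^2$. A split at $x$ explains variance $x(1-x)/4$, so $\tau=\kappa=1/2$. Direct calculation gives $\sigma^2=\varsigma^2$ and $\dot\alpha=1/8$, so Theorem 2 applies. The regression divides its weight between trees that split near $\frac12\pm(24\varsigma^2\log B/n)^{1/3}$.

**Two levels.** Take $d=k=2$ and $f(x)=x_1(x_2+\frac12)$. In every rectangle, the regression of $Y$ on either coordinate is linear. The best split is therefore at the midpoint of the coordinate along which that regression rises most. The root splits $x_1$ at $1/2$, its left child splits $x_1$ at $1/4$, and its right child splits $x_2$ at $1/2$. These splits are unique and nondegenerate. The leaf values are $1/8$, $3/8$, $9/16$ and $15/16$.

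With root threshold $x$ near $1/2$ and optimal thresholds in the children, the explained variance is

$$\frac{x(1-x)}4+\frac{x^3}{16}+\frac{(1-x)(1+x)^2}{64}.$$

Its derivative at $1/2$ is $9/256$, so $\dot{\mathcal R}\ne0$. For $w=f$, Theorems 1 and 3 show that the error of the regression estimate exceeds that of the midrange by a factor of order $\sqrt{\log B}$.

## 4.2 Maximum Score

Consider an estimator that maximizes $P_n[r1\{U\le t\}]$ over $t$, for observed variables $r$ and $U$. Manski's (1975) estimator with index $X_1+tX_2$ has this form, up to a constant and the convention at ties. One takes $U=-X_1/X_2$ and $r=(2Y-1)\operatorname{sign}(X_2)$. Let $\widehat t_{\max}$ and $\widehat t_{\min}$ be the extremes of $B$ ordinary bootstrap replicates.

**COROLLARY 1** *Let $r$ be bounded. Suppose that $G(t)=E[r1\{U\le t\}]$ has a well-separated maximum at $t_0$ and is $C^3$ near $t_0$, with $G''(t_0)<0$. Suppose that, near $t_0$, $U$ has a bounded density $p_U$ and $E[r^2|U=u]\,p_U(u)$ is positive and Lipschitz. If $B\to\infty$ and $\log B=o(n^{2/5})$, then the midrange converges at rate $n^{1/3}(\log B)^{1/6}$, and*

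$$6\sqrt{\log B}\;\frac{(\widehat t_{\max}+\widehat t_{\min})/2-t_0}{\widehat t_{\max}-\widehat t_{\min}}\xrightarrow{d}N(0,1).$$

*Proof:* Center $U$ at $t_0$. The replicates are uniformly consistent by (2) and separation. The criterion is linear in the measure, so (6) becomes the exact identity $D_{P_b^*}(x)=D_P(x)+(P_b^*-P)[rJ(x)]$. The proof of Lemma 1 then gives (4) with $K=1$, $A=0$, $\kappa=-G''(t_0)$ and $\eta_b=0$. Relation (5) holds for the replicates with $\dot\alpha=1$, and (3) holds by assumption. The proofs of Lemmas 2–4 and Theorem 1 apply unchanged. *Q.E.D.*

## 4.3 A Bound on Attainable Rates

Taking $\log B=n^a$ with $0<a<2/5$ gives the rate $n^{1/3+a/6}$, whose exponent approaches $2/5$. No method can improve on that exponent uniformly under our smoothness conditions. The argument is a standard two-point comparison; Horowitz (1993) proves the corresponding bound for binary response.

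Let $d=k=1$, let $Y$ be binary, and suppose that Assumption 1(i)–(ii) holds with $\dot\alpha\ne0$. Add $\epsilon\lambda^2\psi((x-\tau)/\lambda)$ to $f$, where $\lambda=n^{-1/5}$ and $\psi$ is a smooth compactly supported function equal to one near zero. The perturbation has $C^2$ norm $O(\epsilon)$. The Kullback–Leibler divergence between the two laws of the sample is $O(n\lambda^5)=O(1)$.

The population split solves

$$a^-(t)+a^+(t)-2f(\tau+t)=0,$$

where $a^\pm(t)$ are the leaf means. The left side has nonzero slope at zero because $\kappa>0$. The perturbation changes it by $-2\epsilon\lambda^2\psi(t/\lambda)+O(\lambda^3)$. The split, and hence $\alpha_0$, therefore moves by an amount of exact order $\lambda^2$. By Le Cam's two-point bound, no estimator has error $o_p(n^{-2/5})$ uniformly over a $C^2$ neighborhood of $f$. In particular, no rule for combining trees attains the parametric rate uniformly there.

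# 5 Conclusion

Under Assumption 1 and with $\dot\alpha\neq0$, combining one-split bootstrap trees by regression gives a normal limit and improves the cube root rate by the factor $(\log B)^{1/6}$. For deeper trees with distinct leaf values, the regression still predicts better than the population tree. However, when the greedy splits are not stationary for the risk, it slows the convergence of weighted averages by the factor $(\log B)^{1/3}$, for all weight functions outside a hyperplane. The midrange retains the faster rate and the normal limit at every fixed depth, and it needs no validation sample.

These limits are pointwise in $P$. Like other methods that improve on the cube root rate, they rely on smoothness; Banerjee, Durot and Sen (2019) describe the cost of such gains over larger classes. The approximations are governed by $\log B$, so polynomially many trees gain only a factor of order $(\log n)^{1/6}$. We have not examined their accuracy in finite samples, and we do not treat growing depth or random selection of coordinates.
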